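# A Short Proof of the Han-Kobayashi Bound for the 3-Way Relay Channel with Instantaneous Relaying

Claude

*Autonomous unpublished manuscript*

*Abstract*—The achievable rate region of Matthiesen and Jorswieck for the 3-user discrete memoryless multi-way relay channel with circular message exchange and instantaneous relaying is derived directly. We first analyze a superposition code that may have more cloud centers than messages. Then, we give one formula for the cloud rates that covers the whole region. No Fourier-Motzkin elimination, comparison of regions, or change of input distribution is needed. Finally, we extend the argument to $K$ users. Together with an outer bound of Zhou and Yu, this determines the capacity region of the cyclic Gaussian interference channel with weak interference to within one bit per user.

## I. INTRODUCTION

This paper concerns the discrete memoryless multi-way relay channel (DM-MWRC) in which three users pass messages around a circle, helped by a relay that maps each received symbol directly to a transmitted one. Every user sees one desired signal, one interfering signal, and its own signal. Matthiesen and Jorswieck [1, Theorem 1] obtained an inner bound of Han-Kobayashi (HK) type [2] for this channel, described by 13 inequalities.

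Their proof splits each message into a common and a private part. Fourier-Motzkin elimination of the split rates leaves 19 inequalities. Six of these are then removed by the method of Chong, Motani, Garg, and El Gamal [3]. This takes two rounds of case distinctions, each of which changes the input distribution and compares the resulting regions. Zhou and Yu [4] carried out the first round for the 3-user cyclic interference channel (IC), and report that the technique does not extend to four or more users.

We show that the six inequalities need never arise. They come from requiring the private rates to be nonnegative. However, the error analysis only needs to bound the number of *other* messages in the transmitted cloud, and this bound stays valid when its exponent is negative. We therefore assign messages to clouds by their residues and allow clouds to be empty. Suitable cloud rates can then be written down and checked in a few lines.

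Several ingredients are known. The superposition structure, non-unique decoding, and the four decoding conditions are those of [3] and [1]. The closest precedent for our cloud assignment is the random source partition of Han and Costa [5]. Liu and Chen [6] used it, with arbitrary nonnegative partition rates, for correlated sources on the 2-user IC, and recovered the HK region as a special case. That region has also been reached without rate splitting by multicoding [7] and by constrained random number generators [8]. The proof of [1, Corollary 2] observes that two error events disappear when there is no private message. Our decoder uses Shannon's threshold test [9], and our cloud rates are the standard path solution of a system of difference constraints [10, Section 24.4]. The contribution here is their combination into a direct proof of [1, Theorem 1], whose only probabilistic tools are the union bound, Markov's inequality, and the law of large numbers.

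Notation follows [11], and logarithms are to base 2.

## II. SYSTEM MODEL

The model is that of [1]. User indices are taken modulo 3, and the users are labeled so that user $k+1$ wants the message of user $k$. Thus the indices $q(k)$ and $l(k)$ of [1] become $k+1$ and $k-1$.

All alphabets are finite. The uplink $p(y_0|x_1,x_2,x_3)$ and the downlink $p(y_1,y_2,y_3|x_0)$ are memoryless, and the relay sends $x_{0i}=f(y_{0i})$ for a fixed map $f$. The users therefore face the memoryless channel

$$p(y_1,y_2,y_3|x_1,x_2,x_3)=\sum_{y_0}p(y_0|x_1,x_2,x_3)\,p_{Y_1Y_2Y_3|X_0}(y_1,y_2,y_3|f(y_0)). \tag{1}$$

At block length $n$, the messages are independent and $M_k$ is uniform on $[0:\lceil 2^{nR_k}\rceil-1]$. User $k+1$ estimates $M_k$ from $Y_{k+1}^n$ and its own message. We call $(R_1,R_2,R_3)$ achievable if, along some sequence of codes, the probability that any estimate is wrong vanishes as $n\to\infty$. The model lets encoders use their past outputs, but ours will not do so.

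## III. MAIN RESULTS & PROOFS

We state the inner bound and its $K$-user counterpart, and derive both from one coding lemma. Let $R_\Sigma=R_1+R_2+R_3$.

*Theorem 1 (Matthiesen and Jorswieck):* Fix a relay map $f$ and a probability mass function (pmf) $p(q)\prod_{k}p(u_k,x_k|q)$ on finite alphabets, and put

$$\begin{aligned}
A_k&=I(X_k;Y_{k+1}|U_k,U_{k-1},X_{k+1},Q),\\
B_k&=I(X_k;Y_{k+1}|U_{k-1},X_{k+1},Q),\\
C_k&=I(X_k,U_{k-1};Y_{k+1}|U_k,X_{k+1},Q),\\
D_k&=I(X_k,U_{k-1};Y_{k+1}|X_{k+1},Q).
\end{aligned}$$

Then every rate triple that satisfies, for all $k$,

$$R_k<B_k, \tag{2}$$
$$R_k+R_{k+1}<A_k+D_{k+1}, \tag{3}$$
$$R_\Sigma<A_k+C_{k+1}+D_{k+2}, \tag{4}$$
$$R_k+R_\Sigma<A_k+C_{k+1}+C_{k+2}+D_k, \tag{5}$$
$$R_\Sigma<C_1+C_2+C_3 \tag{6}$$

is achievable on the DM-MWRC.

The statement in [1] is the case $|\mathcal U_k|\le|\mathcal X_k|+3$, $|\mathcal Q|\le 9$. Our proof does not use these bounds. For completeness, Remark 1 verifies that they do not shrink the region.

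*Proposition 1 ($K$ users):* Consider a discrete memoryless IC with $K\ge2$ users, indexed modulo $K$, in which the receiver of $M_k$ observes only $Y_{k+1}$. Fix a pmf $p(q)\prod_k p(u_k,x_k|q)$ on finite alphabets, and define $A_k,\dots,D_k$ as above without the conditioning on $X_{k+1}$. Then a rate tuple is achievable if, for all $k$ and all $\ell\in[1:K]$,

$$R_k<B_k,\qquad \sum_{i=0}^{\ell}R_{k+i}<A_k+\sum_{i=1}^{\ell-1}C_{k+i}+D_{k+\ell},\qquad \sum_{i=1}^K R_i<\sum_{i=1}^K C_i. \tag{7}$$

The proposition is proved in Section III-B and is not needed for Theorem 1. In the following lemma, the cloud rate $S_k$ is allowed to exceed $R_k$.

*Lemma 1:* In the setting of Theorem 1, $(R_1,R_2,R_3)$ is achievable if there are $S_1,S_2,S_3\ge0$ such that, for all $k$,

$$R_k-S_k<A_k, \tag{8a}$$
$$R_k<B_k, \tag{8b}$$
$$R_k-S_k+S_{k-1}<C_k, \tag{8c}$$
$$R_k+S_{k-1}<D_k. \tag{8d}$$

*Proof: Codebook generation:* Let $L_k=\lceil2^{nS_k}\rceil$. Draw $q^n$ from $\prod_i p(q_i)$. Given $q^n$, draw independent cloud centers $u_k^n(j)$, for all $k$ and $j\in[0:L_k-1]$, from $\prod_i p(u_{ki}|q_i)$. Message $m$ of user $k$ belongs to cloud $m\bmod L_k$. Given $q^n$ and the centers, draw the codewords $x_k^n(m)$ independently from $\prod_i p(x_{ki}|u_{ki}(m\bmod L_k),q_i)$.

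The members of a cloud lie in $[0,2^{nR_k})$ and are spaced $L_k$ apart. Hence the number of other messages in the cloud of any given message is at most

$$2^{nR_k}/L_k\le 2^{n(R_k-S_k)}. \tag{9}$$

This also holds for $S_k>R_k$, when that number is zero.

*Encoding:* User $k$, holding message $m_k$, sends $x_k^n(m_k)$.

*Decoding:* Fix $k$, and write $Y=Y_{k+1}$ and $W=(Q,X_{k+1},U_{k-1},U_k,X_k)$. The table defines four subtuples $V_t$ of $W$ and lists $I_t=I(W;Y|V_t)$. The values of $I_2$ and $I_4$ use that $U_k$ and $Y$ are independent given the rest of $W$. The last three columns serve the error analysis.

| $t$ | $V_t$ | $I_t$ | cloud of $m$ | index $j$ | $\rho_t$ |
|---|---|---|---|---|---|
| 1 | $(Q,X_{k+1},U_{k-1},U_k)$ | $A_k$ | correct | correct | $R_k-S_k$ |
| 2 | $(Q,X_{k+1},U_{k-1})$ | $B_k$ | wrong | correct | $R_k$ |
| 3 | $(Q,X_{k+1},U_k)$ | $C_k$ | correct | wrong | $R_k-S_k+S_{k-1}$ |
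| 4 | $(Q,X_{k+1})$ | $D_k$ | wrong | wrong | $R_k+S_{k-1}$ |

For each message $m$ of user $k$ and each cloud index $j$ of user $k-1$, receiver $k+1$ forms

$$w^n(m,j)=\bigl(q^n,\ x_{k+1}^n(m_{k+1}),\ u_{k-1}^n(j),\ u_k^n(m\bmod L_k),\ x_k^n(m)\bigr)$$

and its subtuples $v_t^n(m,j)$. The pair $(m,j)$ *passes* if

$$p\bigl(y^n|w^n(m,j)\bigr)>2^{n(I_t-\epsilon)}\,p\bigl(y^n|v_t^n(m,j)\bigr)\quad\text{for all }t\in[1:4], \tag{10}$$

where $\epsilon>0$ and the pmfs are the $n$-fold products of $p(y|w)$ and $p(y|v_t)$. If exactly one message passes with some $j$, the receiver outputs it. Otherwise decoding fails.

*Analysis of the probability of error:* Fix the sent messages, let $j^*=m_{k-1}\bmod L_{k-1}$, and average over the codebook. The sequence $(W^n(m_k,j^*),Y^n)$ is i.i.d. with pmf $p(w,y)$. By the law of large numbers, $(m_k,j^*)$ passes with probability tending to one.

It remains to consider the pairs $(m,j)$ with $m\ne m_k$. Sort them into the four types of the table, according to whether $m$ lies in the cloud of $m_k$ and whether $j=j^*$. There are at most $2^{nR_k}$ wrong messages and at most $2^{nS_{k-1}}$ wrong indices. Together with (9), this shows that at most $2^{n\rho_t}$ pairs have type $t$.

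A pair of type $t$ shares $V_t^n$ with the true pair. Its remaining components are codebook entries that play no part in the transmission, so they are independent of $Y^n$ given $V_t^n$. Since the input pmf factors given $Q$, the conditional pmf of $W^n(m,j)$ is $\prod_i p(w_i|v_{ti})$. Therefore

$$\mathsf E\bigl[p(y^n|W^n(m,j))\,\big|\,V_t^n=v_t^n,\,Y^n=y^n\bigr]=\sum_{w^n}p(w^n|v_t^n)\,p(y^n|w^n)=p(y^n|v_t^n).$$

By Markov's inequality, the pair satisfies the $t$-th test in (10) with probability at most $2^{-n(I_t-\epsilon)}$. So the probability that some wrong message passes is at most

$$\sum_{t=1}^4 2^{n(\rho_t-I_t+\epsilon)}.$$

Conditions (8a) to (8d) state that $\rho_t<I_t$, so this bound vanishes for small $\epsilon$. None of the estimates depends on the sent messages. Summing over the three receivers, the error probability averaged over codebooks tends to zero, and for each $n$ some codebook is at least as good as the average. ∎

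### A. Proof of Theorem 1

Since (2) to (6) are strict, they remain true for some rates $r_k>R_k$. Put $a_k=r_k-A_k$ and $c_k=r_k-C_k$, and choose

$$S_k=\max\{\,0,\ \ a_k,\ \ a_{k-1}+c_k,\ \ a_{k-2}+c_{k-1}+c_k\,\}. \tag{11}$$

We check the conditions of Lemma 1, using the chain rule inequalities $A_k\le C_k$ and $B_k\le D_k$.

Condition (8a) follows from $S_k\ge a_k$, and (8b) is (2).

Next, $c_k\le a_k$, and $c_1+c_2+c_3<0$ by (6). Hence

$$S_{k-1}+c_k=\max\{\,c_k,\ \ a_{k-1}+c_k,\ \ a_{k-2}+c_{k-1}+c_k,\ \ a_k+c_1+c_2+c_3\,\}\le S_k,$$

which gives (8c).

Finally, each of the four entries in (11) is smaller than $D_{k+1}-r_{k+1}$. In order, this follows from (2) at index $k+1$, (3) at index $k$, (4) at index $k-1$, and (5) at index $k-2$. Thus $R_{k+1}+S_k<D_{k+1}$ for all $k$, which is (8d). ∎

*Remark 1 (Cardinalities):* The bounds on $|\mathcal Q|$ and $|\mathcal U_k|$ in [1] entail no loss. Put

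$$A_k'=A_k+D_{k+1},\qquad C_k'=C_k-D_k+D_{k+1}=D_{k+1}-I(U_k;Y_{k+1}|X_{k+1},Q).$$

The right-hand sides of (2) to (6) are $B_k$, $A_k'$, $A_k'+C_{k+1}'$, $A_k'+C_{k+1}'+C_{k+2}'$, and $C_1'+C_2'+C_3'$. They are thus determined by nine quantities, of which only $A_k'$, $A_{k+1}'$, $B_{k+1}$, and $C_k'$ involve $U_k$.

The support lemma [11, Appendix C] states that any mixture over a compact connected set of pmfs can be replaced by a mixture of at most $d$ of them while preserving the averages of $d$ given continuous functions. Applied to the product pmfs $\prod_kp(u_k,x_k|q)$ and the nine quantities, it gives $|\mathcal Q|\le9$. Then, for each $k$ in turn and each $q$, apply it to the pmfs $p(x_k|u_k,q)$. Preserving $|\mathcal X_k|-1$ values of $p(x_k|q)$ and the $U_k$-dependent parts of the four quantities gives $|\mathcal U_k|\le|\mathcal X_k|+3$.

### B. Proof of Proposition 1

The proof of Lemma 1 applies to $K$ users once $X_{k+1}$ is deleted from $W$ and from each $V_t$. Choose $r_k>R_k$ satisfying (7), define $a_k$ and $c_k$ as before, and let

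$$\sigma_{k,\ell}=a_{k-\ell}+\sum_{i=0}^{\ell-1}c_{k-i},\qquad S_k=\max\{0,\sigma_{k,0},\dots,\sigma_{k,K-1}\}.$$

Conditions (8a) and (8b) hold as before. We have $c_k\le\sigma_{k,0}$ and $\sigma_{k-1,\ell}+c_k=\sigma_{k,\ell+1}$, and the last inequality in (7) gives $\sigma_{k,K}<\sigma_{k,0}$. Hence $S_{k-1}+c_k\le S_k$, which gives (8c). The middle inequality in (7), with $(k-\ell,\ell+1)$ in place of $(k,\ell)$, reads $\sigma_{k,\ell}<D_{k+1}-r_{k+1}$. Together with $r_{k+1}<B_{k+1}\le D_{k+1}$, this gives (8d). ∎

## IV. GAUSSIAN CYCLIC IC WITH WEAK INTERFERENCE

As an application, let $Y_{k+1}=h_kX_k+g_{k-1}X_{k-1}+Z_{k+1}$, with $K\ge 2$ users, noise $Z_k\sim\mathcal{CN}(0,1)$, and unit power constraints. Assume weak interference, i.e., $|g_k|<|h_k|$ for all $k$.

Proposition 1 remains valid here for constant $Q$ and jointly Gaussian $(U_k,X_k)$ with $X_k$ of unit power. Indeed, the proof of Lemma 1 is unchanged with densities in (10). To meet the power constraints, scale the inputs down slightly, which preserves the strict inequalities, and send zero in place of any codeword of excessive power. The probability of such a replacement vanishes by the law of large numbers.

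Let $\lambda_k=1/(1+|g_k|^2)$. Zhou and Yu [4, Theorem 2], who index the users in the opposite direction, proved that every tuple in the capacity region satisfies (7) with $\le$ in place of $<$ and with $A_k,\dots,D_k$ replaced by

$$\begin{aligned}
\bar A_k&=\log\bigl(\lambda_k+\lambda_k|h_k|^2\bigr), &\bar B_k&=\log\bigl(1+|h_k|^2\bigr),\\
\bar C_k&=\log\bigl(1+|g_{k-1}|^2+\lambda_k|h_k|^2\bigr), &\bar D_k&=\log\bigl(1+|g_{k-1}|^2+|h_k|^2\bigr).
\end{aligned}$$

Following the power splits of [12], [13], take $U_k\sim\mathcal{CN}(0,1-\lambda_k)$ and $X_k-U_k\sim\mathcal{CN}(0,\lambda_k)$ independent. Noise and residual interference then have total power $\nu_k=1+\lambda_{k-1}|g_{k-1}|^2\in[1,2)$, and

$$\begin{aligned}
A_k&=\log(\nu_k+\lambda_k|h_k|^2)-\log\nu_k, & B_k&=\log(\nu_k+|h_k|^2)-\log\nu_k,\\
C_k&=\bar C_k-\log\nu_k, & D_k&=\bar D_k-\log\nu_k.
\end{aligned}$$

Each of these exceeds its barred counterpart minus one. Every inequality in (7) has equally many terms on both sides. So if $(R_k)_k$ lies in the capacity region, then $(R_k-1)_k$ satisfies (7). Our proofs never use that the rates are nonnegative, and a negative rate gives the same one-element message set as rate zero. Hence $(\max\{R_k-1,0\})_k$ is achievable.

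The gap to capacity under weak interference is therefore at most one bit per user for every $K\ge2$. The gaps obtained in [4] are 1.5 bits for $K=3$ and 2 bits in general.

## V. DISCUSSION

Formula (11) shows where the longer part of the proof in [1] comes from. Splitting a message into two parts forces $S_k\le R_k$. Imposing this on the last two entries of (11), with $r_k=R_k$, gives

$$R_{k-1}\le A_{k-1}+C_k,\qquad R_{k-2}+R_{k-1}\le A_{k-2}+C_{k-1}+C_k.$$

Up to strictness, these are the six inequalities that [1] derives and afterwards removes. The count (9) does not need $S_k\le R_k$, so every rate triple in Theorem 1 is achieved with the same pmf that is used to evaluate the bounds. As in [1], the encoders ignore their feedback, and no converse for the DM-MWRC is claimed.
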